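# Almost Sure Sublinear Convergence of Best Approximation from the Kuhn-Tucker Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kuhn-Tucker point of a composite monotone inclusion can be constructed by successive projections onto half-spaces, and the convergence is linear under an error bound. Adding a Haugazeau step makes the limit the Kuhn-Tucker point nearest to a reference point. We show that this step destroys linear convergence problem by problem, and not merely in the worst case. The result covers affine problems, polyhedral problems with a generic reference point, and a class of strongly regular problems. For almost every sequence of relaxation parameters, the error is not $o(1/n)$ and it eventually exceeds $n^{-2}(\ln n)^{-3}$, unless the iterates end up on the segment joining the reference point to the solution. Both exponents are attained in the affine case when the Kuhn-Tucker set has codimension two. On the same problems, exceptional relaxations show that the known $O(1/\sqrt n)$ error bound is sharp.

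## 1. Introduction

Consider the inclusion $0\in Ax+L^*BLx$, where $A$ and $B$ are maximally monotone operators on real Hilbert spaces $\mathcal H$ and $\mathcal G$, and $L\colon\mathcal H\to\mathcal G$ is linear and bounded. Its Kuhn-Tucker set $Z$ is the set of zeros of the monotone operator
$$M\colon (x,v^*)\mapsto (Ax+L^*v^*)\times(B^{-1}v^*-Lx) \tag{1.1}$$
on $\mathcal K=\mathcal H\oplus\mathcal G$, and each point in $Z$ consists of a primal and a dual solution [4]. Fix $\gamma>0$ and $\mu>0$. Given $z=(x,v^*)$, compute $a=J_{\gamma A}(x-\gamma L^*v^*)$ and $b=J_{\mu B}(Lx+\mu v^*)$, and set
$$\begin{aligned}
Wz&=\big(\gamma^{-1}(x-a)+\mu^{-1}L^*(Lx-b),\ b-La\big),\\
q(z)&=\gamma^{-1}\|x-a\|^2+\mu^{-1}\|Lx-b\|^2,\\
Rz&=q(z)\,Wz/\|Wz\|^2\qquad(Rz=0\text{ if }Wz=0).
\end{aligned}\tag{1.2}$$

Alotaibi, Combettes, and Shahzad built two algorithms on these quantities. Suppose that $Z\neq\varnothing$, let $\varepsilon\in\,]0,1[$, and take relaxation parameters $\lambda_n\in[\varepsilon,1]$. The Fejér iteration $z_{n+1}=z_n-\lambda_nRz_n$ converges weakly to some point in $Z$ [1]. Its modification by Haugazeau's device [3, 10], namely
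$$(\forall n\in\mathbb N)\quad z_{n+1}=Q(z_0,z_n,z_n-\lambda_nRz_n), \tag{1.3}$$
converges strongly to $\bar z=P_Zz_0$ [2, Proposition 3.5]. Here $Q(x,y,z)$ is the projection of $x$ onto $H(x,y)\cap H(y,z)$, where $H(x,y)=\{h\mid\langle h-y\mid x-y\rangle\le0\}$. No rate is given in [2]. We study the following question.

**Problem 1.1.** Suppose that $Z\ne\varnothing$ and $z_0\notin Z$, and let $(z_n)_{n\in\mathbb N}$ be generated by (1.2)–(1.3). On the standard classes of problems for which the Fejér iteration converges linearly, how fast does $\|z_n-\bar z\|$ tend to $0$ for a typical choice of $(\lambda_n)_{n\in\mathbb N}$?

To give a meaning to "typical", we call $(\lambda_n)_{n\in\mathbb N}$ *diffuse* if its terms are independent random variables in $[\varepsilon,1[$ with densities bounded by a common constant $\rho$. This includes the uniform product measure. It also includes any prescribed sequence perturbed by uniform noise of fixed, arbitrarily small amplitude, as in smoothed analysis [17].

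Our main result is that, almost surely, either the iterates eventually lie on the segment $[z_0,\bar z]$ or
$$\varlimsup\, n\|z_n-\bar z\|>0\qquad\text{and}\qquad n^2(\ln n)^3\|z_n-\bar z\|\to+\infty. \tag{1.4}$$
Neither power of $n$ can be improved. An exceptional set of relaxations is unavoidable, and (1.4) is not claimed for a particular sequence such as $\lambda_n\equiv1$.

The closest earlier work is that of Pang [15], on Haugazeau's method for convex inequalities. Under an error bound, he proves that the gap $\|z_0-\bar z\|^2-\|z_0-z_n\|^2$ is $O(1/n)$ and that the error is $O(1/\sqrt n)$; see also [7]. He gives one example, made of two half-planes, in which the gap has exact order $1/n$, and he suggests that this rate is typical. We obtain lower bounds for whole classes of problems, including those in which the half-spaces vary smoothly with the iterate. We also show that the $O(1/\sqrt n)$ bound is attained by (1.3), and that in codimension two the typical gap is $n^{-2+o(1)}$ rather than $1/n$.

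Among recent contributions, [14] proves linear convergence of Fejér-type warped resolvent iterations under metric subregularity, and strong convergence of their Haugazeau versions. Random relaxations appear in [8] and stochastic Haugazeau methods in [13]. Our theorem is a counterpart of the Canon-Cullum lower bound for the Frank-Wolfe method [6]. It shares with that result the idea that the weight given to early information can only decay multiplicatively.

Section 2 establishes (1.4) for an abstract Haugazeau iteration. Problem 1.1 is solved in Section 3. In Section 4 we determine exact rates for affine inclusions.

**Notation.** We write $J_A=(\mathrm{Id}+A)^{-1}$, $P_S$ for the projector onto a closed convex set $S$, and $d_S$ for the distance to a set $S$. The $\sigma$-algebra generated by $\lambda_0,\dots,\lambda_{n-1}$ is $\mathcal F_n$. The letters $c$ and $C$ denote strictly positive constants, which may change from line to line but depend neither on $n$ nor on the values of the relaxations. We write $\alpha\lesssim\beta$ for $\alpha\le C\beta$, and $\alpha\asymp\beta$ for $\alpha\lesssim\beta\lesssim\alpha$.

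## 2. An abstract lower bound

In this section, $\mathcal K$ is any real Hilbert space and $R\colon\mathcal K\to\mathcal K$ is a continuous operator. Its set of zeros $Z$ is nonempty, closed, and convex, and
$$(\forall z\in\mathcal K)(\forall z'\in Z)\quad\langle z-z'\mid Rz\rangle\ge\|Rz\|^2. \tag{2.1}$$
We take $z_0\notin Z$ and relaxations in $[\varepsilon,1[$. By [2, Proposition 2.1], the iteration (1.3) is well defined and $Z\subset H(z_0,z_n)$. We suppose that $z_n\to\bar z=P_Zz_0$ for every choice of the relaxations. After a translation and a dilation, $\bar z=0$ and $z_0=e$, with $\|e\|=1$.

**Assumption 2.1.** There exist a closed vector subspace $V\ni e$, a set $\Gamma$ with $0\in\Gamma\subset V$, and $\kappa\ge1$ such that the following hold.

(a) For every $z$ in a neighborhood of $0$ such that $\langle z\mid e\rangle\ge0$,
$$Rz\in V,\qquad\|P_Vz\|\le\kappa\|Rz\|,\qquad d_\Gamma(P_Vz)\le\kappa\, d_{\mathbb Re}(Rz).$$

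(b) Either $\Gamma=\mathbb Re$ (the *straight* case), or
$$(\forall g,g'\in\Gamma)\quad\|g-g'\|\le\kappa\min\{|\langle g-g'\mid e\rangle|,\ d_{\mathbb Re}(g-g')\}$$
(the *oblique* case).

The set $\Gamma$ locates the points at which the new half-space is orthogonal to $e$. We shall see that fast progress requires landing close to $\Gamma$, and that this is unlikely.

Set
$$\ell_n=\|e-z_n\|,\quad\delta_n=1-\ell_n^2,\quad\sigma_n=\langle z_n\mid e-z_n\rangle,\quad r_n=\|Rz_n\|.$$
Since $0\in H(e,z_n)$, we have $\sigma_n\ge0$. Therefore
$$\delta_n=2\sigma_n+\|z_n\|^2\qquad\text{and}\qquad\|z_n\|^2\le\langle z_n\mid e\rangle\le\delta_n\le2\langle z_n\mid e\rangle. \tag{2.2}$$
By (2.1), the point $(1-\lambda_n)z_n$ belongs to both half-spaces in (1.3). Convexity then gives $\ell_{n+1}^2\le(1-\lambda_n)\ell_n^2+\lambda_n$. As $z_{n+1}$ also belongs to both half-spaces, we obtain
$$(1-\lambda_n)\delta_n\le\delta_{n+1}\le\delta_n-\|z_{n+1}-z_n\|^2\le\delta_n-\varepsilon^2r_n^2. \tag{2.3}$$

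In particular $\delta_n>0$, so that $z_n\notin Z$ and $r_n>0$. For $n\ge1$, let $\psi_n\in[0,\pi]$ be the angle between the unit vectors
$$u_n=Rz_n/r_n\qquad\text{and}\qquad\omega_n=(e-z_n)/\ell_n.$$
We have $\psi_n\neq\pi$, because $\langle z_n\mid u_n\rangle\ge r_n>0$ and $\langle z_n\mid\omega_n\rangle\ge0$. We call step $n$ *tangential* if $\lambda_nr_n\cos\psi_n<\ell_n\sin^2\psi_n$, and *radial* otherwise. The expressions for $z_{n+1}$ below restate Haugazeau's formula [2, Lemma 2.3].

**Lemma 2.2.** *Let $n\ge1$. Then the following hold.*

(i) *If step $n$ is tangential, then*
$$z_{n+1}=z_n-\lambda_nv_n,\quad\text{where}\quad v_n=\frac{r_n(u_n-\cos\psi_n\,\omega_n)}{\sin^2\psi_n}.$$
*Moreover, $v_n\perp\omega_n$, $\|v_n\|=r_n/\sin\psi_n$, and $\delta_{n+1}=\delta_n-\lambda_n^2\|v_n\|^2$.*

(ii) *If step $n$ is radial, then $z_{n+1}=e-(\ell_n\cos\psi_n+\lambda_nr_n)u_n$. Moreover, $\|z_{n+1}-z_n\|\ge\ell_n\sin\psi_n$ and $\delta_{n+1}\le\delta_n-\lambda_n\ell_nr_n\cos\psi_n$.*

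(iii) *We have*
$$e-z_{n+1}=\alpha_n(e-z_n)+\beta_nu_n\qquad\text{and}\qquad\sigma_{n+1}\ge\alpha_n\sigma_n+(1-\lambda_n)\beta_nr_n>0,$$
*where*
$$(\alpha_n,\beta_n)=\begin{cases}\Big(1-\dfrac{\lambda_nr_n\cos\psi_n}{\ell_n\sin^2\psi_n},\ \dfrac{\lambda_nr_n}{\sin^2\psi_n}\Big),&\text{if step $n$ is tangential;}\\[2mm](0,\ \ell_n\cos\psi_n+\lambda_nr_n),&\text{if step $n$ is radial.}\end{cases}$$

*Proof.* The two half-spaces are $\{h\mid\langle h-z_n\mid\omega_n\rangle\le0\}$ and $\{h\mid\langle h-z_n\mid u_n\rangle\le-\lambda_nr_n\}$. In each case, the proposed point belongs to both of them and satisfies the identity in (iii) with $\alpha_n\ge0$ and $\beta_n>0$. It also lies on the boundary of each half-space whose coefficient is nonzero. Hence it is the projection of $e$ onto their intersection.

The remaining claims in (i) are direct computations. In (ii), $\ell_n\sin\psi_n$ is the distance from $e-z_n$ to $\mathbb Ru_n$, and
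$$\beta_n^2-\ell_n^2\ge2\lambda_n\ell_nr_n\cos\psi_n-\ell_n^2\sin^2\psi_n\ge\lambda_n\ell_nr_n\cos\psi_n.$$
For the inequality in (iii), take the scalar product of the identity with $z_{n+1}$. We have $\langle z_{n+1}\mid e-z_n\rangle=\sigma_n$ if $\alpha_n>0$, and $\langle z_{n+1}\mid u_n\rangle=\langle z_n\mid u_n\rangle-\lambda_nr_n\ge(1-\lambda_n)r_n$. ∎

The next lemma bounds the expected progress in one step.

**Lemma 2.3.** *Suppose that the relaxations are diffuse. Set $\nu=(\pi\rho)^{-2}$ and, for $n\ge1$,*
$$U_n=(\sigma_n+\nu\delta_n)^{-1/2},\qquad Y_n=\min\Big\{1,\frac{2r_n}{\ell_n\sin^2\psi_n}\Big\}.$$
*Then $\delta_n^{-1/2}\le U_n\le(\nu\delta_n)^{-1/2}$ and $\mathsf E(U_{n+1}\mid\mathcal F_n)\le(1+2\pi\rho^2Y_n)U_n$.*

*Proof.* The first claim holds because $\sigma_n\le\delta_n/2$ and $\nu<1/2$. By (2.3), $U_{n+1}\le(\nu(1-\lambda_n))^{-1/2}U_n$. Since $\mathsf E(1-\lambda_n)^{-1/2}\le2\rho$, this settles the case $Y_n=1$.

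Now suppose that $Y_n<1$. Then, for every value of $\lambda_n$, the step is tangential and $\alpha_n\ge1-Y_n/2$. Letting $\lambda_n\uparrow1$ in Lemma 2.2(i) shows that $\|v_n\|^2\le\delta_n$. Put $\Phi=(1-Y_n/2)\sigma_n+\nu\delta_n$ and $\theta=\nu\|v_n\|^2/\Phi\in[0,1]$. Lemma 2.2 yields
$$U_{n+1}^{-2}\ge\Phi+\big(\lambda_n(1-\lambda_n)-\nu\big)\|v_n\|^2=\Phi\Big(1-\theta+\theta\,\frac{\lambda_n(1-\lambda_n)}{\nu}\Big).$$
The function $t\mapsto t^{-1/2}$ is convex, and $\mathsf E(\lambda_n(1-\lambda_n)/\nu)^{-1/2}\le\sqrt\nu\,\pi\rho=1$. Hence
$$\mathsf E(U_{n+1}\mid\mathcal F_n)\le\Phi^{-1/2}\le(1-Y_n/2)^{-1/2}U_n\le(1+Y_n)U_n.\qquad∎$$

From now on Assumption 2.1 is in force. Set
$$y_n=P_Vz_n,\qquad f_n=z_n-y_n,\qquad t_n=d_\Gamma(y_n).$$
Let $\eta_0>0$ be small in terms of $\varepsilon$, $\kappa$, and the neighborhood in Assumption 2.1(a). The implied constants below do not depend on $\eta_0$. Call $n\ge2$ *late* if
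$$\delta_n\le\eta_0\qquad\text{and}\qquad\delta_n\|f_n\|^2\le\eta_0\sigma_n^2.$$

If $\delta_n\le\eta_0$, then Assumption 2.1(a) applies to $z_n$ by (2.2). Lemma 2.2(iii) then gives $f_{n+1}=\alpha_nf_n$ and $\sigma_{n+1}\ge\alpha_n\sigma_n$, so that $\|f_n\|/\sigma_n$ does not increase from then on. Since $\delta_n\downarrow0$, all large indices are late, and so is the successor of a late index. For late $n$,
$$\ell_n\ge1/2,\qquad\|z_n\|^2\le\eta_0,\qquad\|f_n\|^2\le\eta_0\delta_n. \tag{2.4}$$
Finally, call a step *transversal* if it is tangential or if we are in the oblique case.

**Lemma 2.4.** *There exists $c_0>0$ such that the following hold for every late $n$.*

(i) *$\delta_n/(2\kappa)\le r_n\le\|y_n\|\le\kappa r_n$ and $t_n\lesssim r_n(\sin\psi_n+r_n)$.*

(ii) *If $\sin\psi_n\le c_0$, then $r_n\le2\kappa\delta_n$.*

(iii) *If step $n$ is radial, then $\delta_{n+1}\le(1-c)\delta_n$ and, in the straight case, $t_{n+1}\ge2t_n$.*

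(iv) *Given $z_n$ and $t>0$, the set of values of $\lambda_n$ for which step $n$ is transversal and $t_{n+1}<t$ has Lebesgue measure at most $Ct/r_n$.*

*Proof.* (i): We have $r_n\le\langle z_n\mid u_n\rangle=\langle y_n\mid u_n\rangle\le\|y_n\|\le\kappa r_n$ and $\delta_n\le2\langle y_n\mid e\rangle$. Since $u_n\in V$ and $P_V\omega_n=(e-y_n)/\ell_n$,
$$d_{\mathbb Re}(u_n)\le\|P_V(u_n-\cos\psi_n\,\omega_n)\|+\|y_n\|/\ell_n\le\sin\psi_n+2\kappa r_n. \tag{2.5}$$
It remains to use $t_n\le\kappa r_nd_{\mathbb Re}(u_n)$.

(ii): Every $g\in\Gamma$ satisfies $\|g\|\le\kappa|\langle g\mid e\rangle|$. Therefore
$$r_n\le\|y_n\|\le\kappa\langle y_n\mid e\rangle+(1+\kappa)t_n\le\kappa\delta_n+Cr_n(\sin\psi_n+r_n).$$
The last term is at most $r_n/2$ if $c_0$ and $\eta_0$ are small.

(iii): Here $\cos\psi_n>0$ and $\sin^2\psi_n\le2r_n$, so $\cos\psi_n\ge1/2$. The first claim follows from (i) and Lemma 2.2(ii). In the straight case, $t_{n+1}=\ell_{n+1}d_{\mathbb Re}(u_n)\ge t_n/(2\kappa r_n)\ge2t_n$.

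(iv): We treat separately the values of $\lambda_n$ giving a tangential step and, in the oblique case, those giving a radial step. On each of these two sets, $y_{n+1}=y-\lambda_nw$ for fixed vectors $y$ and $w$. We claim that there is a seminorm $N\le\|\cdot\|$ such that
$$\|w\|\ge r_n/2,\qquad N(w)\le\frac{\|w\|}{2\kappa},\qquad(\forall g,g'\in\Gamma)\ \ \|g-g'\|\le\kappa N(g-g'). \tag{2.6}$$

- *Tangential steps.* Here $w=P_Vv_n$, and we take $N=|\langle\cdot\mid e\rangle|$. If such a step is possible, then $\varepsilon^2r_n^2/\sin^2\psi_n\le\delta_n$, whence $\sin^2\psi_n\gtrsim\delta_n$. By (2.4),
$$\|v_n-w\|\le\frac{\|v_n\|\,\|f_n\|}{\ell_n\sin\psi_n}\lesssim\sqrt{\eta_0}\,\|v_n\|.$$
Thus $\|w\|\ge\|v_n\|/2\ge r_n/2$. Since $e\in V$ and $v_n\perp e-z_n$, we get $N(w)=|\langle v_n\mid z_n\rangle|\le2\sqrt{\eta_0}\|w\|$.
- *Radial steps in the oblique case.* Here $w=r_nu_n$, and we take $N=d_{\mathbb Re}$. Since $\sin^2\psi_n\le2r_n$, (2.5) gives $N(w)\lesssim\eta_0^{1/4}\|w\|$.

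This proves (2.6). Suppose that two values $\lambda$ and $\lambda'$ of the same type produce points within distance $t$ of $g\in\Gamma$ and $g'\in\Gamma$, respectively. Then $\Delta=|\lambda-\lambda'|\,\|w\|$ satisfies
$$\Delta\le2t+\kappa N(g-g')\le2t+2\kappa t+\Delta/2.$$
Hence $|\lambda-\lambda'|\le8(1+\kappa)t/r_n$. ∎

**Theorem 2.5.** *Suppose that Assumption 2.1 holds and that the relaxations are diffuse. Then, almost surely, exactly one of the following holds.*

(i) *We are in the straight case, $z_n\in[0,e]$ for all large $n$, and $z_n\to0$ linearly.*

(ii) *$\varlimsup n\|z_n\|>0$ and $n^2(\ln n)^3\|z_n\|\to+\infty$.*

*Proof.* The two statements are incompatible. Consider first, in the straight case, the event that $t_n=0$ for all large $n$. By Lemma 2.4(iv), almost surely no late tangential step produces $t_{n+1}=0$. On this event, all steps are therefore eventually radial, almost surely. It follows that $z_n\in V$ for large $n$, hence $z_n\in\mathbb Re$, and hence $z_n\in[0,e]$ by (2.2). The convergence is linear by Lemma 2.4(iii).

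In all remaining situations there is a late index $m$, which in the straight case can be chosen with $t_m>0$. There are countably many possible values of $m$. We may therefore fix one, condition on $\mathcal F_m$, and regard $z_m$ as deterministic. We prove (ii) in three steps.

*Step 1: An averaging inequality.* Let $\varphi\colon[0,+\infty[\,\times\,]0,1]\to[0,+\infty]$ be a Borel function, nonincreasing in its first variable and nondecreasing in its second. Suppose that $\int_0^\infty\varphi(t,\delta)\,dt\le I\delta$ for every $\delta$. We claim that
$$(\forall n>m)\quad\mathsf E\,\varphi(t_n,\delta_n)\le CI+\varphi(2^{n-m}t_m,1), \tag{2.7}$$
where the last term is absent in the oblique case.

If none of the steps $m,\dots,n-1$ is transversal, then we are in the straight case and $t_n\ge2^{n-m}t_m$. Otherwise, let $k$ be the last transversal one. By Lemma 2.4(iii), $\varphi(t_n,\delta_n)\le\varphi(2^{n-1-k}t_{k+1},\delta_k)$. For each fixed $k$, applying Lemma 2.4(iv) to the superlevel sets of this nonincreasing function of $t_{k+1}$ gives
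$$\mathsf E\big(1_{\{\text{step $k$ is transversal}\}}\varphi(2^{n-1-k}t_{k+1},\delta_k)\mid\mathcal F_k\big)\lesssim\frac{I\delta_k}{2^{n-1-k}r_k}\lesssim\frac I{2^{n-1-k}}.$$
Summing over $k$ proves (2.7).

*Step 2: The second assertion of (ii).* Let $n\ge m$. If $\sin\psi_n>c_0$, then
$$Y_n\lesssim r_n\le\|z_n\|\le\delta_n^{1/2}. \tag{2.8}$$
If $\sin\psi_n\le c_0$, then Lemma 2.4(i)–(ii) yields
$$r_n\asymp\delta_n,\qquad t_n\lesssim\delta_n(\sin\psi_n+\delta_n),\qquad Y_n\lesssim\min\{1,\delta_n^3t_n^{-2}\}. \tag{2.9}$$
To verify the last bound, note that $t_n\lesssim\delta_n\sin\psi_n$ if $\sin\psi_n\ge\delta_n$, and that $\delta_n^3t_n^{-2}\gtrsim1$ otherwise.

A weighted geometric mean shows that $\min\{\delta^{-1/2},\delta^{5/2}t^{-2}\}\le t^{-1/3}$. In both cases we thus have
$$U_nY_n\lesssim1+\varphi(t_n,\delta_n),\quad\text{where}\quad\varphi(t,\delta)=\min\{t^{-1/3},\delta^{5/2}t^{-2}\}.$$
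Splitting the integral at $t=\delta^{3/2}$ gives $\int_0^\infty\varphi(t,\delta)\,dt=5\delta/2$. By (2.7), $\sup_{n\ge m}\mathsf E(U_nY_n)<+\infty$, and Lemma 2.3 gives $\mathsf EU_n=O(n)$.

By Markov's inequality and the Borel-Cantelli lemma, almost surely $U_{2^j}\le2^jj^{5/4}$ for large $j$. Since $(\delta_n)$ is decreasing, $2\|z_n\|\ge\delta_n\gtrsim n^{-2}(\ln n)^{-5/2}$ for large $n$.

*Step 3: The first assertion of (ii).* Let $\eta\in\,]0,1]$ and suppose that $\|z_n\|\le\eta$ and $\|z_{n+1}\|\le\eta$. We claim that
$$Y_n\lesssim\eta+\varphi_\eta(t_n,\delta_n),\quad\text{where}\quad\varphi_\eta(t,\delta)=\min\{\eta^{3/2}t^{-1/2},\delta^3t^{-2}\}+1_{\{t\le C\eta\delta\}}. \tag{2.10}$$
By (2.8), we may assume that $\sin\psi_n\le c_0$, so that (2.9) holds. Note that $\delta_n\le2\eta$. If $\sin\psi_n\le4\eta$, then $t_n\lesssim\eta\delta_n$ and the indicator equals $1$.

If $\sin\psi_n>4\eta$, the step is tangential, since a radial step would have length greater than $2\eta$. Hence $\varepsilon r_n/\sin\psi_n\le2\eta$. Moreover $t_n\lesssim r_n\sin\psi_n$, and therefore
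$$Y_n\lesssim\Big(\frac{r_n}{\sin\psi_n}\Big)^{3/2}(r_n\sin\psi_n)^{-1/2}\lesssim\eta^{3/2}t_n^{-1/2}.$$
Together with (2.9), this proves (2.10). Splitting the integral at $t=\delta^2/\eta$ shows that $\int_0^\infty\varphi_\eta(t,\delta)\,dt\lesssim\eta\delta$.

Now fix $\chi\in\,]0,1]$ and set
$$X=\varliminf_{n\to\infty}\frac1{\ln n}\sum_{k=m+1}^n\Big(\frac\chi k+\varphi_{\chi/k}(t_k,\delta_k)\Big).$$
In the straight case, $\sum_k\varphi_{\chi/k}(2^{k-m}t_m,1)<+\infty$ because $t_m>0$. Thus (2.7) and Fatou's lemma give $\mathsf EX\lesssim\chi$.

Let $\Omega_\chi$ be the event that $\|z_n\|\le\chi/n$ for all large $n$. By Lemma 2.3,
$$U_n\exp\Big(-2\pi\rho^2\sum_{k=m}^{n-1}Y_k\Big)$$
is a nonnegative supermartingale, so it is almost surely bounded. On $\Omega_\chi$ we have $U_n\ge\sqrt{n/2}$ for large $n$. Therefore, almost surely on $\Omega_\chi$,
$$\varliminf\frac1{\ln n}\sum_{k=m}^{n-1}Y_k\ge\frac1{4\pi\rho^2}.$$
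By (2.10), $X\ge c$ almost surely on $\Omega_\chi$, with $c$ independent of $\chi$. Hence $\mathsf P(\Omega_\chi)\lesssim\chi$. The event $\{n\|z_n\|\to0\}$ is contained in every $\Omega_\chi$, so it has probability $0$. ∎

**Remark 2.6.** For every choice of the relaxations, (2.3) and Lemma 2.4(i) give $\delta_{n+1}\le\delta_n-c\delta_n^2$ for late $n$. Hence $\delta_n=O(1/n)$ and $\|z_n\|=O(1/\sqrt n)$. This is Pang's argument [15, Theorem 4.8].

## 3. Main result

We return to Problem 1.1. Define
$$K\colon\mathcal K\to\mathcal K\colon(x,v^*)\mapsto(\gamma^{-1}x-L^*v^*,\ Lx+\mu v^*).$$
This bounded linear operator is strongly monotone, and hence so is its inverse. The following fact rests on the known interpretation of (1.2) as a warped resolvent step with kernel $K$ [5, 9].

**Proposition 3.1.** *In the setting of Problem 1.1, the following hold.*

(i) *$W=(M^{-1}+K^{-1})^{-1}$. This operator is cocoercive, its set of zeros is $Z$, and $\operatorname{ran}W=\operatorname{ran}M$.*

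(ii) *$q(z)=\langle K^{-1}Wz\mid Wz\rangle\asymp\|Wz\|^2$.*

(iii) *$R$ is continuous, its set of zeros is $Z$, and it satisfies (2.1).*

*Proof.* With the notation of (1.2), set
$$a^*=\gamma^{-1}(x-a)-L^*v^*\in Aa,\qquad b^*=\mu^{-1}(Lx-b)+v^*\in Bb.$$
Then $Wz=(a^*+L^*b^*,b-La)\in M(a,b^*)$ and $Wz=K(z-(a,b^*))$. Thus $z\in(M^{-1}+K^{-1})(Wz)$.

(i): The operator $M^{-1}+K^{-1}$ is strongly monotone. Its inverse is therefore at most single-valued and cocoercive, and so it equals $W$. The other claims follow.

(ii): $\langle K^{-1}Wz\mid Wz\rangle=\gamma^{-1}\|x-a\|^2+\mu\|v^*-b^*\|^2=q(z)$.

(iii): The first two claims follow from (i) and (ii). For $z'\in Z$, the monotonicity of $M$ gives $\langle z-K^{-1}Wz-z'\mid Wz\rangle\ge0$. This reads $\langle z-z'\mid Wz\rangle\ge q(z)$, which implies (2.1). ∎

**Theorem 3.2.** *In Problem 1.1, set $e=(z_0-\bar z)/\|z_0-\bar z\|$ and let the relaxations be diffuse. Suppose that one of the following is satisfied.*

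[a] *The graphs of $A$ and $B$ are affine subspaces, and $\operatorname{ran}M$ is closed.*

[b] *$\mathcal K$ is finite-dimensional, the graphs of $A$ and $B$ are finite unions of polyhedra, and $z_0$ lies outside a certain finite union of hyperplanes which depends only on $(A,B,L,\gamma,\mu)$.*

[c] *$M^{-1}$ is single-valued and Lipschitz on a neighborhood of $0$, the curve $\theta\mapsto M^{-1}(\theta e)$ is of class $C^1$ on some interval $[0,\theta_0]$, and its derivative $p_0$ at $0$ satisfies $p_0+K^{-1}e\notin\mathbb Re$.*

*Then, almost surely, exactly one of the following holds.*

(i) *$z_n\in[z_0,\bar z]$ for all large $n$, and $z_n\to\bar z$ linearly.*

(ii) *$\varlimsup n\|z_n-\bar z\|>0$ and $n^2(\ln n)^3\|z_n-\bar z\|\to+\infty$.*

*In case* [a], *(i) holds if $Wz_0\in\mathbb Re$, and (ii) holds almost surely otherwise. In case* [c], *(ii) holds almost surely.*

*Proof.* By Proposition 3.1 and the convergence result [2, Proposition 3.5] recalled in Section 1, we are in the setting of Section 2. It suffices to verify Assumption 2.1. That assumption is invariant under dilations and, by Proposition 3.1(ii), it may be checked with $W$ in place of $R$. Observe also that a line $\Gamma=\mathbb Rp$ with $\langle p\mid e\rangle>0$ satisfies Assumption 2.1(b). It is straight if $p\in\mathbb Re$ and oblique otherwise.

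[a]: Here $W(\bar z+z)=Gz$, where $G$ is bounded, linear, and cocoercive, with closed range $V=\operatorname{ran}M$. Monotonicity gives $\ker G=\ker G^*=V^\perp$. Hence $Z=\bar z+V^\perp$, $e\in V$, and $G|_V$ is an isomorphism of $V$.

Let $p=(G|_V)^{-1}e$ and $\Gamma=\mathbb Rp$. Cocoercivity gives $\langle p\mid e\rangle>0$, and Assumption 2.1(a) follows from $P_Vz=(G|_V)^{-1}Gz$. If $Wz_0\notin\mathbb Re$, we are in the oblique case. If $Wz_0\in\mathbb Re$, then by induction all iterates lie on $[z_0,\bar z]$ and all steps are radial, so (i) holds.

[b]: By Proposition 3.1(i), the graph of $W$ is a finite union of polyhedra. There is therefore a finite arrangement of hyperplanes such that $W$ is affine on the closure of each cell and $Z$ is a union of relatively open faces. Let $E\subset Z$ be the face containing $\bar z$, and set $V=(E-E)^\perp$. Then $e\in V$.

The hyperplanes containing $E$ divide $V$ into finitely many polyhedral cones $D_i$, each of which spans $V$. For small $z$ we have $W(\bar z+z)=h(P_Vz)$, where $h$ coincides on $D_i$ with a linear map $G_i$ defined on $V$. The cones $D_i$ and the map $h$ depend only on $E$.

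For small $y\in V$ and $f\in V^\perp$, monotonicity gives $\langle y-f\mid h(y)\rangle\ge0$. Replace $y$ by $\theta y$, divide by $\theta$, and let $\theta\downarrow0$. This shows that $h(y)\in V$. Thus $h\colon V\to V$ is positively homogeneous and cocoercive.

The set $h^{-1}(0)$ is a finite union of polyhedral cones. Choose finitely many nonzero generators for these cones. We discard $z_0$ in either of the following situations:

- $e$ is orthogonal to one of these generators;
- $e\in G_i(V)$ for some singular $G_i$.

Each situation places $z_0$ in the sum of $E$ and a proper subspace of $V$, hence in a hyperplane. Over all faces, only finitely many hyperplanes arise.

If $h(y)=0$, then $\bar z+\theta y\in Z$ for small $\theta>0$, and so $\langle y\mid e\rangle\le0$. By the first exclusion, $\langle y\mid e\rangle<0$ on $h^{-1}(0)\smallsetminus\{0\}$. Compactness and homogeneity now give $\|y\|\lesssim\|h(y)\|$ on $V_+=\{y\in V\mid\langle y\mid e\rangle\ge0\}$.

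The set $h^{-1}(e)$ is convex, since $h$ is continuous and monotone. If it contained two points, it would contain a nontrivial segment in some $D_i$, contrary to the second exclusion. Let $p$ be its only point if it is nonempty, and let $p=e$ otherwise. Then $\langle p\mid e\rangle>0$.

Suppose that $y\in V_+\smallsetminus\{0\}$ and $h(y)=\theta e$. Then $\theta\ne0$, and cocoercivity forces $\theta>0$. Hence $y\in\Gamma=\mathbb Rp$. Hoffman's lemma [11] asserts that, for a polyhedral cone $D$ and a linear map $\Lambda$, one has $d_{D\cap\ker\Lambda}\lesssim\|\Lambda\,\cdot\|$ on $D$. Applied to $D=D_i\cap V_+$ and $\Lambda=P_{e^\perp}G_i$, it gives $d_\Gamma(y)\lesssim d_{\mathbb Re}(h(y))$ on $V_+$.

[c]: Take $V=\mathcal K$ and set $S=M^{-1}+K^{-1}-\bar z$. Near $0$, $S$ is Lipschitz and strongly monotone, and $S0=0$. The vector $p=p_0+K^{-1}e$ satisfies $\langle p\mid e\rangle>0$ and $p\notin\mathbb Re$. For small $\theta_1>0$, the difference quotients of $\theta\mapsto S(\theta e)$ on $[0,\theta_1]$ are close to $p$. Hence $\Gamma=\{S(\theta e)\mid0\le\theta\le\theta_1\}$ is oblique.

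Let $z$ be small with $\langle z\mid e\rangle\ge0$, and set $w=W(\bar z+z)$ and $\theta=\langle w\mid e\rangle$. Then $z=Sw$, so $\|z\|\lesssim\|w\|$ and $\|z-S(\theta e)\|\lesssim d_{\mathbb Re}(w)$. This suffices if $\theta\ge0$. If $\theta<0$, strong monotonicity gives
$$0\le\langle z\mid e\rangle\le-c|\theta|+Cd_{\mathbb Re}(w).$$
Therefore $d_\Gamma(z)\le\|z\|\lesssim\|w\|\lesssim d_{\mathbb Re}(w)$. ∎

**Remark 3.3.**

(i) In all three cases the Fejér iteration converges linearly, for all relaxations in $[\varepsilon,1]$. Indeed, $d_Z(z)\lesssim\|Wz\|$ whenever $Wz$ is small; in case [b] this is Robinson's upper Lipschitz property of polyhedral multifunctions [16]. Moreover, (2.1) gives $d_Z^2(z-\lambda Rz)\le d_Z^2(z)-\varepsilon\|Rz\|^2$. The slowdown is thus due to the Haugazeau step alone. It occurs even when $Z$ is a singleton, in which case the two methods have the same limit.

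(ii) Case [b] includes linear programs and convex piecewise linear-quadratic problems, with no uniqueness or strict complementarity assumption. There, alternative (i) forces $e$ to be an eigenvector of one of the maps $G_i$. Unless that map is a multiple of the identity, this confines $z_0$ to finitely many further hyperplanes.

## 4. Application to affine inclusions

We now show that the bounds are sharp. Throughout this section, case [a] of Theorem 3.2 holds, $V=\operatorname{ran}M$ is finite-dimensional, and $Wz_0\notin\mathbb Re$. The dimension of $V$ is the codimension of $Z$. As in Section 2, $\bar z=0$, $z_0=e$, and the relaxations lie in $[\varepsilon,1[$.

The iterates stay in $V$, on which $q$ is a positive definite quadratic form with $q(z)\le\langle z\mid Gz\rangle$. Rescale $p$ so that $\langle p\mid e\rangle=1$. Set $V_0=V\cap e^\perp$ and $G_0=P_{V_0}G|_{V_0}$, which is invertible. Write
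$$z_n=s_np+w_n,\quad\text{where}\quad s_n=\langle z_n\mid e\rangle\quad\text{and}\quad w_n\in V_0.$$
We have $d_{\mathbb Re}(u_n)=\|G_0w_n\|/\|Gz_n\|$ and $\|\omega_n-e\|\lesssim\|z_n\|$. Hence, for late $n$,
$$r_n\asymp\|z_n\|,\quad s_n\asymp\delta_n,\quad t_n\asymp\|w_n\|,\quad\sin\psi_n+\|z_n\|\asymp\frac{\|w_n\|}{\|z_n\|}+\|z_n\|. \tag{4.1}$$
For a late tangential step, (2.2), (2.3), and Lemma 2.2(iii) give
$$\|z_{n+1}\|^2=\delta_{n+1}-2\sigma_{n+1}\le\|z_n\|^2-\varepsilon^2r_n^2+\frac{4r_n\sigma_n}{\sin^2\psi_n}. \tag{4.2}$$

**Lemma 4.1.** *Suppose that $\sin\psi_n\ge c_1>0$ for all large $n$. Then $\|z_n\|\asymp\delta_n\asymp1/n$ for all large $n$, with constants that depend on the relaxations only through $c_1$.*

*Proof.* The steps are eventually tangential and $\alpha_n\to1$. By (4.2), $\|z_{n+1}\|^2\le(1-c)\|z_n\|^2+C\sigma_n^2$. Dividing by $\sigma_{n+1}^2\ge\alpha_n^2\sigma_n^2$ shows that $\varlimsup\|z_n\|^2/\sigma_n^2\le C/c$. Thus $\|z_n\|\asymp\delta_n$ eventually. Lemma 2.2(i) then gives $\delta_n-\delta_{n+1}\asymp\delta_n^2$, so that $1/\delta_{n+1}-1/\delta_n\asymp1$. ∎

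Our first application shows that the upper limit in (1.4) can be finite.

**Proposition 4.2.** *Suppose that $G_0$ has no real eigenvalue. Then, for every choice of the relaxations, either $z_n\to0$ linearly or $\|z_n\|\asymp1/n$ for all large $n$. For diffuse relaxations, the latter holds almost surely.*

*Proof.* If the steps are eventually radial, the convergence is linear by Lemma 2.4(iii). Otherwise, take a tangential step with $n$ large and let $\Delta\ge\varepsilon r_n$ be its length. We have $z_{n+1}=z_n-\theta g$, where $\theta>0$ and $g=Gz_n-\langle Gz_n\mid\omega_n\rangle\omega_n$. Furthermore,
$$\|g-G_0w_n\|\lesssim\|z_n\|^2\qquad\text{and}\qquad\|g\|=\|Gz_n\|\sin\psi_n\gtrsim\|z_n\|^2/\sqrt{\delta_n}.$$
It follows that $\|\theta G_0w_n\|\ge\Delta/2$ and $w_{n+1}=w_n-\theta G_0w_n+O(\Delta\sqrt{\delta_n})$.

The hypothesis and compactness give $d_{\mathbb Rw}(G_0w)\gtrsim\|G_0w\|$ on $V_0$. Hence $\|w_{n+1}\|\gtrsim\Delta\gtrsim\|z_{n+1}\|$, and $\sin\psi_{n+1}\gtrsim1$ by (4.1). In particular, step $n+1$ is tangential. By induction, Lemma 4.1 applies. The last claim follows from Theorem 3.2. ∎

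For instance, consider minimizing $x_2^2/2$ over $\mathbb R^2$ subject to $Lx=x_1=0$, with $\gamma=\mu=1$. Then $G(x_1,x_2,v^*)=(x_1+v^*,x_2/2,v^*-x_1)$. Proposition 4.2 applies to every unit vector $e$ close to, but different from, $(0,1,0)$.

In codimension two, both exponents in (1.4) are attained along the same trajectory.

**Theorem 4.3.** *Suppose that $\dim V=2$. Then the following hold.*

(i) *If the relaxations are independent and uniformly distributed on $[\varepsilon,1[$, then almost surely $\delta_n=O(n^{-2}(\ln n)^4)$,*
$$\varlimsup\frac{\ln\|z_n\|}{\ln n}=-1,\qquad\text{and}\qquad\varliminf\frac{\ln\|z_n\|}{\ln n}=-2.$$

(ii) *For some choice of the relaxations, $\varlimsup\sqrt n\,\|z_n\|>0$.*

(iii) *For some choice of the relaxations, $\|z_n\|=O(\exp(-c\sqrt n))$.*

Fix a unit vector $e'\in V_0$ and write $z_n=s_n(p+\xi_ne')$. The proof relies on the following lemma.

**Lemma 4.4.** *Suppose that $\dim V=2$, let the relaxations be as in Theorem 4.3(i), and let $J\subset\mathbb R\smallsetminus\{0\}$ be compact. There exist $N\in\mathbb N$ and $c_J>0$ with the following property. If $\xi_m\in J$ and $\delta_m\le c_J$, then, with probability at least $c_J\sqrt{\delta_m}$ given $\mathcal F_m$, some $k\in\{m+1,\dots,m+N\}$ satisfies*
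$$\delta_k\le(1-c_J)\delta_m\qquad\text{and}\qquad\|z_k\|\ge c_J\sqrt{\delta_m}.$$

*Proof.* The function $\Pi(\xi)=q(p+\xi e')/\langle e'\mid Ge'\rangle$ is a strictly positive quadratic polynomial with leading coefficient $a\in\,]0,1]$. For $\xi\neq0$, set
$$F_\lambda(\xi)=\xi-\lambda\Pi(\xi)/\xi.$$

Suppose that $\xi_n$ lies in a compact subset of $\mathbb R\smallsetminus\{0\}$ and that $\delta_n$ is small. By (4.1), step $n$ is tangential for every $\lambda_n$. Thus
$$z_{n+1}=z_n-\lambda_n\frac{q(z_n)}{\langle Gz_n\mid e_n'\rangle}e_n',$$
where $e_n'=e'+O(\delta_n)$ is a unit vector in $V$ orthogonal to $\omega_n$. Since $Gp\perp e'$, we obtain, uniformly on that compact set,
$$z_{n+1}/s_n=p+F_{\lambda_n}(\xi_n)e'+O(\delta_n). \tag{4.3}$$

The map $F_\lambda$ is a generalized Boole transformation, of the kind that preserves a Cauchy law [12]. We need only the fact that it is expanding. Fix $\lambda\in\,]\varepsilon,1[$. A computation gives, for $\xi\ne0$,
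$$\frac{F_\lambda'(\xi)\Pi(\xi)}{\Pi(F_\lambda(\xi))}=1+\frac{\lambda(1-a\lambda)\Pi(\xi)}{\xi^2-\lambda\xi\Pi'(\xi)+a\lambda^2\Pi(\xi)}\ge1+c.$$
Indeed, the last denominator equals $\xi^2\Pi(F_\lambda(\xi))/\Pi(\xi)>0$. Being a polynomial of degree at most $2$, it is also at most $C\Pi(\xi)$. Hence, on intervals that avoid $0$, $F_\lambda$ multiplies the finite measure $d\xi/\Pi(\xi)$ by at least $1+c$. Some iterated image of any nondegenerate interval must therefore contain $0$.

Let $\xi_0^*\in J$ and apply this to the interval $\{F_{\lambda'}(\xi_0^*)\mid\varepsilon<\lambda'<1\}$. We obtain $i\ge1$ and $\lambda_0^*,\dots,\lambda_{i-1}^*\in\,]\varepsilon,1[$ such that the orbit $\xi_{j+1}^*=F_{\lambda_j^*}(\xi_j^*)$ first reaches $0$ at $\xi_i^*$.

Now let $\xi_m$ lie in a small fixed neighborhood of $\xi_0^*$. For $j\le i-2$, let $\lambda_{m+j}$ lie in a small fixed neighborhood of $\lambda_j^*$; this event has probability bounded away from $0$. Put $n=m+i$. The quantity $\langle w_n\mid e'\rangle/s_m$ is an affine function of $\lambda_{n-1}$. By (4.3), for small $\delta_m$ it is uniformly close to the function $\lambda'\mapsto F_{\lambda'}(\xi_{i-1}^*)$, which is affine, nonconstant, and zero at $\lambda_{i-1}^*$. Consequently,
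$$s_m^{3/2}\le\|w_n\|\le2s_m^{3/2}$$
for all $\lambda_{n-1}$ in a subinterval of $[\varepsilon,1[$ of length at least $c\sqrt{s_m}$.

For these values, (4.1) and (4.3) give $r_n\asymp\|z_n\|\asymp\delta_m$ and $\sin\psi_n\asymp\sqrt{\delta_m}$. By Lemma 2.2, $\|z_{n+1}-z_n\|\gtrsim\sqrt{\delta_m}$, whether step $n$ is tangential or radial. In view of (2.3), $k=n+1$ has the required properties. Covering $J$ by finitely many of the above neighborhoods completes the proof. ∎

*Proof of Theorem 4.3.* (i): By Lemma 2.4(ii) and (4.2), there is a constant $C_1$ such that, for small $\delta_n$,
$$\|z_n\|>C_1\delta_n\quad\Rightarrow\quad\|z_{n+1}\|\le(1-c)\|z_n\|.$$
Let $\delta_m$ be small, and let $\tau$ be the first index $n>m$ such that $\|z_n\|\le C_1\delta_m$. The geometric decay before $\tau$, together with $r_m\gtrsim\delta_m$, gives
$$\tau-m\lesssim\ln(1/\delta_m)\qquad\text{and}\qquad\sum_{n=m}^{\tau-1}\frac{\delta_m}{r_n}\lesssim1. \tag{4.4}$$
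Every step is transversal. By Lemma 2.4(iv) and (4.4), for a small enough constant $c_2>0$,
$$\mathsf P(t_\tau<c_2\delta_m\mid\mathcal F_m)\le\mathsf E\Big(\sum_{n=m}^{\tau-1}\frac{Cc_2\delta_m}{r_n}\ \Big|\ \mathcal F_m\Big)\le\frac12.$$
If $t_\tau\ge c_2\delta_m$, then either $\delta_\tau\le\delta_m/2$ or $\xi_\tau$ lies in a fixed compact subset of $\mathbb R\smallsetminus\{0\}$. Applying Lemma 4.4 at time $\tau$, we obtain $\vartheta\in\,]0,1[$ such that
$$\mathsf P\big(\delta_{m+\lceil C\ln(1/\delta_m)\rceil}\le\vartheta\delta_m\mid\mathcal F_m\big)\ge c\sqrt{\delta_m}. \tag{4.5}$$

For large $j$, divide the time during which $\delta_n\in\,]\vartheta^{j+1},\vartheta^j]$ into blocks of length $\lceil Cj\rceil$. By (4.5), each block ends this period with conditional probability at least $c\vartheta^{j/2}$. More than $\lceil j\vartheta^{-j/2}\rceil$ blocks are therefore needed with probability at most $\exp(-cj)$. By the Borel-Cantelli lemma, almost surely $n=O(\delta_n^{-1/2}\ln^2(1/\delta_n))$. This implies $\delta_n=O(n^{-2}(\ln n)^4)$, and hence $\|z_n\|=O(n^{-1}(\ln n)^2)$.

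Theorem 3.2 and (2.2) give $\ln(1/\delta_m)=O(\ln m)$, so (4.4) yields $\tau\le2m$ for large $m$. Thus $\|z_\tau\|\le C_1\delta_m=O(\tau^{-2}(\ln\tau)^4)$ along an unbounded sequence of indices $\tau$. The matching lower bounds are those of Theorem 3.2(ii).

(ii): By Lemma 2.4(iv), at each late index one can choose $\lambda_n$ so that $t_{n+1}\ge cr_n\gtrsim\delta_{n+1}$. Suppose that this is done from some index on. Lemma 2.4(i)–(ii) then gives $\sin\psi_n\gtrsim1$ for large $n$. By Lemma 4.1, for all large $m$ we have $\delta_m\gtrsim1/m$ and $\xi_m\in J$, where $J\subset\mathbb R\smallsetminus\{0\}$ is compact. Neither $J$ nor the implied constant depends on the earlier choices.

Stop at such an $m$. Lemma 4.4 supplies a finite continuation such that $\|z_k\|\gtrsim m^{-1/2}\ge k^{-1/2}$ for some $k>m$. Repeating these two phases indefinitely proves the claim.

(iii): Once $\delta_m$ is small, choose the relaxations block by block so that the event in (4.5) always occurs. Reaching $\delta_n\le\vartheta^j$ then takes at most $j$ blocks, each of length $O(j)$. Hence $\|z_n\|^2\le\delta_n=O(\exp(-c\sqrt n))$. ∎

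**Example 4.5.** Let $l$ be a unit vector in an arbitrary real Hilbert space $\mathcal H$, and let $\beta\in\mathbb R$. To project onto the hyperplane $\{x\mid\langle x\mid l\rangle=\beta\}$, take $A=0$, $\mathcal G=\mathbb R$, $L=\langle\cdot\mid l\rangle$, $B$ the normal cone operator of $\{\beta\}$, and $\gamma=\mu=1$.

Here $\dim V=2$. In the complex coordinate $(\langle x\mid l\rangle-\beta)+\mathrm iv^*$, the operator $R$ is multiplication by $(1-\mathrm i)/2$. It has no real eigenvector, so Theorem 4.3 applies to every $z_0\notin Z$.

With $\lambda_n\equiv1$, one finds $z_1=(1+\mathrm i)z_0/2$ and $Rz_1=z_0/2$ in this coordinate, and hence $z_2=\bar z$. If the relaxations are instead drawn uniformly from $[\varepsilon,1[$, then, however close $\varepsilon$ is to $1$, the error almost surely oscillates forever between the orders $n^{-2+o(1)}$ and $n^{-1+o(1)}$.
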